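# Limits of Non-Regular Querying in Description Logics: A 3ExpTime Lower Bound and Two Dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednarczyk (LMCS 2024) proved that query entailment over $\mathcal{ALC}$-TBoxes is undecidable if query atoms may use the language $r^\#s^\#=\{r^ns^n\mid n\in\mathbb N\}$. He also stated that entailment of positive queries with regular atoms is 2ExpTime-complete over $\mathcal{ALC}_{\sf vpl}$, the extension of $\mathcal{ALC}$ with visibly-pushdown path expressions.

We first show that the latter problem is 3ExpTime-complete, so the stated bound is false. Hardness holds for positive queries without path atoms and TBoxes whose only path expression is $r^\#s^\#$. We then determine which languages can replace $r^\#s^\#$ in the undecidability theorem, when regular atoms are also allowed. We do so for two kinds of finite families of test-free visibly-pushdown languages: those closed under complement, and those whose members lie in $r^*s^*$. Some non-regular languages, such as $\{r^ms^n\mid m<n\}$, can be used freely in queries without losing decidability. Finally, we answer Bednarczyk's questions on $\mathcal{ALC}_{\sf reg}$ with $\sf Self$: one visibly-pushdown language makes it undecidable, but $r^\#s^\#$ does not.

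## 1. Introduction

Path expressions allow ontologies and queries to describe arbitrarily long chains of roles. The regular case is well understood. The logic $\mathcal{ALC}_{\sf reg}$ is Propositional Dynamic Logic in another notation, and entailment of positive queries with regular atoms over $\mathcal{ALC}$ is 2ExpTime-complete [OŠ14, GIJ18]. Context-free path expressions make satisfiability undecidable [HPS83]. The visibly-pushdown languages (VPLs) [AM09] lie in between, and Löding, Lutz and Serre [LLS07] proved that satisfiability in $\mathcal{ALC}_{\sf vpl}$ is 2ExpTime-complete.

Bednarczyk [Bed24] showed that this decidability does not survive the addition of the $\sf Self$ operator, nominals, or non-regular queries. His treatment of queries ends with a contrast. With $r^\#s^\#$ in the query, entailment is undecidable (his Theorem 5.10). With VPLs confined to the TBox, it is said to remain in 2ExpTime (his Corollary 5.15).

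**Motivation and contribution.** We ask how far each side of this contrast extends.

Section 3 proves that VPLs in the TBox cost a full exponential: entailment of positive queries with regular atoms over $\mathcal{ALC}_{\sf vpl}$ is 3ExpTime-complete. By the time hierarchy theorem, this refutes Corollary 5.15 unconditionally. The proof sketch of that corollary assumes a non-deterministic tree automaton of singly exponential size for the *absence* of query matches. The undecidability results of [Bed24] do not depend on it.

Sections 4 and 5 fix a finite family $\mathbb F$ of test-free VPLs and allow its members in query atoms, along with regular languages. If $\mathbb F$ contains a pattern that we call a *ruler*, entailment is undecidable already for conjunctive queries over $\mathcal{ALC}$. If $\mathbb F$ avoids a weaker pattern, which we call *calipers*, entailment is decidable even for positive queries over $\mathcal{ALC}_{\sf vpl}$. Such queries may have any shape and any number of non-regular atoms, whereas [Bed24, Cor. 5.11] covers single-atom queries. The two patterns coincide if $\mathbb F$ is closed under complement or consists of subsets of $r^*s^*$, which gives two dichotomies. We do not classify all families.

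Section 6 settles the first open problem of [Bed24], which concerns $\sf Self$.

**Earlier work.** The lower bound combines two known ideas. One is to simulate alternating machines with a non-regular program [LLS07]. The other is to let a query compare leaves of exponentially large trees [ELOŠ09, OŠ14]. Similar jumps to 3ExpTime occur for pushdown games [LMS04] and for temporal logics with VPL parameters [GMD19]. The term "yardstick" and the use of an octant come from [Bed24]. Lemma 4.4 resembles a pumping theorem of Jančar and Šíma [JŠ21], but their pattern allows an arbitrary prefix, which ours cannot (Example 5.6). Lemma 5.2 uses duality and $\varepsilon$-nets in the manner of Alon and Kleitman [AK92].

## 2. Preliminaries

**Logics and queries.** We follow the notation of [Bed24]. Role names are partitioned into calls, returns and internal letters. Throughout, $r$ is a call and $s$ is a return. Tests $A?$ and all auxiliary roles are internal. The logic $\mathcal{ALC}_{\sf vpl}$ adds to $\mathcal{ALC}$ the concepts $\exists L.C$ and $\forall L.C$, where $L$ is given by a visibly-pushdown automaton (VPA). For a word $w$ of roles, $\exists w.C$ abbreviates nested existential restrictions.

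For a class $\mathbb C$ of languages, a $\mathbb C$-CQ is an existentially quantified conjunction of concept atoms, role atoms and atoms $L(x,y)$ with $L\in\mathbb C$. A $\mathbb C$-PEQ may also use disjunction. The class $\mathbb{REG}$ consists of the regular languages over roles and tests. Where convenient, we regard role atoms as regular atoms, and $A(x)$ as $A?(x,x)$.

A set $V$ of variables of a CQ is *closed* if $x\in V$ implies $y\in V$ for every atom $L(x,y)$. Such an atom *enters* $V$ if $x\notin V$ and $y\in V$.

**Trees.** In a *tree*, every edge points away from the root and belongs to exactly one role.

**Fact 2.1** ([LLS07, Prop. 8, Thm. 18], [Bed24, Cor. 2.2]). *Unravelling preserves $\mathcal{ALC}_{\sf vpl}$-concepts. If $\mathcal T\not\models q$, some tree over the roles of $\mathcal T$ is a countermodel. Satisfiability of an $\mathcal{ALC}_{\sf vpl}$-concept with respect to a TBox is in 2ExpTime.*

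**Visibly-pushdown languages.** By MSO we mean monadic second-order logic on finite words, with the order and the relation matching calls to returns.

**Fact 2.2** ([AM09]). *The VPLs are effectively the MSO-definable languages. They are accepted by complete deterministic VPAs, are effectively closed under taking prefixes, and have decidable emptiness.*

We also use the composition theorem [Mak04]. If a word with marked positions is cut without separating a matched pair, then the rank-$d$ MSO types of the pieces determine the rank-$d$ type of the whole.

A *block* is a call followed by a well-matched word. Cutting a word $h$ before each unmatched call gives $h=h_0b_1\cdots b_\ell$, where the $b_i$ are blocks and $h_0$ has no unmatched call. Every suffix of $h$ has the form $u_0b_{i+1}\cdots b_\ell$, where $u_0$ is a suffix of $h_0$ if $i=0$ and a proper suffix of $b_i$ otherwise. We call $i$ the *level* of the suffix.

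A deterministic VPA started on the suffix has an empty stack after $u_0$. Its state at that moment is the *entry state*. Level and entry state together determine the configuration reached after the suffix.

**Removing disjunction.** We use a version of a folklore trick.

**Lemma 2.3.** *Let $\mathcal T$ be a TBox and $q_1,\dots,q_k$ be CQs, each of which has a match in some tree. One can compute in polynomial time a TBox $\mathcal T'$ and a CQ $q'$ such that $\mathcal T\models\bigvee_iq_i$ iff $\mathcal T'\models q'$. The construction adds only $\mathcal{ALC}$-constructors and regular atoms.*

*Proof.* Let $\Sigma$ be the set of roles in the input, and make the variables of the $q_i$ disjoint. Replace each GCI $C\sqsubseteq D$ by $\mathrm{Real}\sqcap C\sqsubseteq D$. Using fresh names, add the following for all $a\in\Sigma$, all $i<k$ and all concept names $A$ of the queries:
$$\mathrm{Real}\sqsubseteq\forall a.\mathrm{Real},\qquad \mathrm{All}\sqsubseteq A,\qquad \mathrm{All}\sqsubseteq\exists a.\mathrm{All},$$
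$$\top\sqsubseteq\exists g.G_1\sqcap\exists d.\mathrm{All},\qquad G_i\sqsubseteq\exists g.G_{i+1},\qquad G_k\sqsubseteq\exists e.\mathrm{Real}.$$
Put $R_i=(G_i?\,g^*e+\sum_{j\ne i}G_j?\,d)\,\Sigma^*$. Let $q'$ consist of all the $q_i$ and the atoms $R_i(z,x)$, where $z$ is fresh and $x$ ranges over the variables of $q_i$.

Suppose $\mathcal T\models\bigvee_i q_i$. A model of $\mathcal T'$ has a $g$-path $g_1,\dots,g_k$ with $g_i\in G_i$, followed by an $e$-edge into $\mathrm{Real}$. The part that is $\Sigma^*$-reachable from there is a model of $\mathcal T$, so it matches some $q_i$. Send $z$ to $g_i$. The other queries match below a $d$-successor of $g_i$ in $\mathrm{All}$, since every tree over their signature maps homomorphically there.

Conversely, let $\mathcal I\models\mathcal T$ match no $q_i$, and put its elements in $\mathrm{Real}$. Add one element with all $\Sigma$-loops, belonging to $\mathrm{All}$ and to all concept names of the queries, as the target of all $d$-edges. Add elements $g_i$ with $G_i=\{g_i\}$, and the required $g$-, $d$- and $e$-edges. A match of $q'$ would send $z$ to some $g_i$, and hence all of $q_i$ into $\mathcal I$. ∎

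## 3. Negative results I: Positive queries over non-regular TBoxes

The query will force $s$-paths of doubly exponential length. The TBox will use them as yardsticks to compare consecutive configurations of an alternating machine.

Fix $n\ge1$, $N=2^{2^n}$ and a finite alphabet $\Gamma$. The *yardstick axioms* are the following, for $1\le\ell\le n$ and $\gamma\in\Gamma$.

- **(YKeep)** $\mathrm{Keep}_\ell\sqsubseteq\exists t_0.\mathrm{Keep}_{\ell-1}\sqcap\exists t_1.\mathrm{Keep}_{\ell-1}$ and $\mathrm{Keep}_0\sqsubseteq(\mathrm{Old}_0\sqcap\mathrm{New}_0)\sqcup(\mathrm{Old}_1\sqcap\mathrm{New}_1)$.
- **(YWrap)** $\mathrm{Wrap}_\ell\sqsubseteq\exists t_0.\mathrm{Wrap}_{\ell-1}\sqcap\exists t_1.\mathrm{Wrap}_{\ell-1}$ and $\mathrm{Wrap}_0\sqsubseteq\mathrm{Old}_1\sqcap\mathrm{New}_0$.
- **(YInc)** $\mathrm{Inc}_\ell\sqsubseteq(\exists t_0.\mathrm{Inc}_{\ell-1}\sqcap\exists t_1.\mathrm{Keep}_{\ell-1})\sqcup(\exists t_0.\mathrm{Wrap}_{\ell-1}\sqcap\exists t_1.\mathrm{Inc}_{\ell-1})$ and $\mathrm{Inc}_0\sqsubseteq\mathrm{Old}_0\sqcap\mathrm{New}_1$.
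- **(YZero)** $\mathrm{Zero}\sqsubseteq\neg\mathrm{Old}_1\sqcap\forall t_0.\mathrm{Zero}\sqcap\forall t_1.\mathrm{Zero}$.
- **(YStart)** $C_\gamma\sqsubseteq\exists s.(Y_\gamma\sqcap\mathrm{Zero})$.
- **(YStep)** $Y_\gamma\sqsubseteq(\mathrm{Inc}_n\sqcap\exists s.Y_\gamma)\sqcup(\mathrm{Wrap}_n\sqcap\mathrm{End}_\gamma)$.

The following query detects a bit that is copied wrongly along an $s$-edge:
$$q_n=s(x_0,y_0)\wedge\bigwedge_{i=1}^n\bigvee_{b\in\{0,1\}}\big[t_b(x_{i-1},x_i)\wedge t_b(y_{i-1},y_i)\big]\wedge\bigvee_{b\in\{0,1\}}\big[\mathrm{New}_b(x_n)\wedge\mathrm{Old}_{1-b}(y_n)\big].$$

We also want a version without disjunction. Let $W=(t_0+t_1)^n$, and let $W_{i,b}$ consist of the words of $W$ whose $i$-th letter is $t_b$. For $b\in\{0,1\}$, let $q_n^b$ be
$$W(z,x)\wedge(sW)(z,y)\wedge\mathrm{New}_b(x)\wedge\mathrm{Old}_{1-b}(y)\wedge\bigwedge_{i=1}^n\big[(W_{i,0}+sW_{i,1})(z_i,x)\wedge(sW_{i,0}+ssW_{i,1})(z_i,y)\big].$$

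In a tree, $z_i=z$ holds iff the $i$-th address letter of $x$ is $t_0$, and the same is true for $y$. So on trees each $q_n^b$ implies $q_n$. Conversely, in any interpretation, a match of $q_n$ in which $x_0$ has an $s$-predecessor gives a match of some $q_n^b$: send each $z_i$ to $x_0$ or to that predecessor.

Call an interpretation *faithful* if $q_n$ has no match in which $x_0$ has an $s$-predecessor. Countermodels to $q_n$ and countermodels to $q_n^0\vee q_n^1$ are both faithful.

**Lemma 3.1.** *In a faithful model of the yardstick axioms, every $d\in C_\gamma$ starts an $s$-path $d,y_1,\dots,y_N$ with $y_1,\dots,y_{N-1}$ in $Y_\gamma\sqcap\mathrm{Inc}_n$ and $y_N$ in $\mathrm{End}_\gamma$.*

*Proof.* An element of $\mathrm{Inc}_n$ has a full binary tree of witnesses of depth $n$. Read $t_0$ as leading to the less significant half. By induction on the depth, the leaves carry the binary digits of an Old-number $a$ and a New-number $a+1<N$. For an element of $\mathrm{Wrap}_n$, the Old-number is $N-1$.

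Follow (YStart) and (YStep) to obtain $y_1,y_2,\dots$, fixing a disjunct and a witness tree for each. Stop when the second disjunct is chosen. By (YZero), the Old-number of $y_1$ is $0$. By faithfulness, the Old-number of $y_{j+1}$ is the New-number of $y_j$. Thus $y_j$ has Old-number $j-1$, and the second disjunct is chosen exactly when $j=N$. ∎

The *standard yardstick* for $\gamma$ consists of a fresh path $y_1,\dots,y_N$ and these witness trees, with only the required labels.

Every language in 3ExpTime is accepted by an alternating machine $\mathcal M$ whose computations on input $w$ all halt and use fewer than $N$ cells, where $n$ is polynomial in $|w|$ [CKS81]. We assume that every configuration has one successor for each *move* $\mu=(a,b)\in\{0,1\}^2$. Universal states ignore $b$, existential states ignore $a$, and halting configurations repeat. Then $\mathcal M$ accepts iff some strategy for choosing $b$, given $a$ and the earlier moves, avoids rejecting states forever.

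Write configurations as words $\gamma_0\cdots\gamma_{N-1}$ over $\Gamma$, where $\gamma_0$ is a separator $\triangleright$ that occurs nowhere else. Put $\gamma_N=\triangleright$. For $0<i<N$, the $i$-th letter of the $\mu$-successor is $f_\mu(\gamma_{i-1},\gamma_i,\gamma_{i+1})$ for a fixed function $f_\mu$. The initial configuration is $\triangleright\,\iota_1\cdots\iota_m\,\square\cdots\square$, where $\iota_1\cdots\iota_m$ encodes $w$ and the initial state. We abbreviate
$$\mathrm{Cell}=\sqcup_{\gamma}C_\gamma,\qquad \mathrm{Next}_\gamma=\forall r^\#s^\#.\sqcap_{\gamma'\ne\gamma}\neg\mathrm{End}_{\gamma'}.$$

The TBox $\mathcal T_w$ consists of the yardstick axioms and the following GCIs.

- **(MCell)** $C_\gamma\sqcap C_{\gamma'}\sqsubseteq\bot$ for $\gamma\ne\gamma'$, and $C_\gamma\sqsubseteq\bot$ if $\gamma$ contains a rejecting state.
- **(MMove)** $C_\triangleright\sqsubseteq\sqcap_a\sqcup_b\exists r.(\mathrm{Cell}\sqcap M_{(a,b)})$, and $C_\gamma\sqcap M_\mu\sqsubseteq\exists r.(\mathrm{Cell}\sqcap M_\mu)$ for $\gamma\ne\triangleright$.
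- **(MNext)** $C_\triangleright\sqsubseteq\mathrm{Next}_\triangleright$, and $C_\alpha\sqsubseteq\forall r.\big((C_\gamma\sqcap M_\mu\sqcap\exists r.C_\beta)\to\mathrm{Next}_{f_\mu(\alpha,\gamma,\beta)}\big)$ for $\gamma\ne\triangleright$.
- **(MRoot)** $\top\sqsubseteq\exists\mathit{aux}.\big(C_\triangleright\sqcap\forall r.I_1\sqcap\forall r^\#s^\#.\neg(Y_\triangleright\sqcap\mathrm{Inc}_n)\big)$.
- **(MInit)** $I_j\sqsubseteq C_{\iota_j}\sqcap\forall r.I_{j+1}$ for $j\le m$, and $I_{m+1}\sqsubseteq C_\triangleright\sqcup(C_\square\sqcap\forall r.I_{m+1})$.

**Lemma 3.2.** *If $\mathcal T_w$ has a faithful model, then $\mathcal M$ accepts $w$.*

*Proof.* Start at a witness $d_0$ of (MRoot) and follow witnesses of (MMove). At each separator, answer the opponent's $a$ with a $b$ supplied by (MMove), and keep that move until the next separator. Every play gives an $r$-path $d_0,d_1,\dots$ with letters $\gamma_0,\gamma_1,\dots$.

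By Lemma 3.1, $d_i$ reaches $\mathrm{End}_{\gamma_{i+N}}$ along $r^Ns^N$. Hence $d_i\in\mathrm{Next}_\gamma$ implies $\gamma_{i+N}=\gamma$. Moreover, $\gamma_i\neq\triangleright$ for $0<i<N$, since otherwise $d_0$ would reach $Y_\triangleright\sqcap\mathrm{Inc}_n$ along $r^is^i$.

By (MInit), the first $N$ letters therefore form the initial configuration. By (MNext) and induction, each further group of $N$ letters is the successor of the previous group under the move played. By (MCell), no rejecting state occurs. ∎

**Lemma 3.3.** *If $\mathcal M$ accepts $w$, then some model of $\mathcal T_w$ matches none of $q_n,q_n^0,q_n^1$.*

*Proof.* Arrange the plays of a winning strategy in an $r$-tree. The tree spells configurations letter by letter and branches, according to $a$, directly after each separator. Label the $N$ elements that follow a branching with the move played there. Put $I_j$ at depth $j$ for $j\le m$, and $I_{m+1}$ at depths $m+1,\dots,N$. Attach a standard yardstick for $\gamma$ to each element with letter $\gamma$. Finally, add $\mathit{aux}$-edges from all elements to the root.

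An $r^\#s^\#$-path from the $r$-tree to $\mathrm{End}_\gamma$ spells $r^Ns^N$, so (MNext) holds. Separators have depth divisible by $N$, while $Y_\triangleright\sqcap\mathrm{Inc}_n$ holds only $1,\dots,N-1$ steps below them, so (MRoot) holds. The other axioms hold by construction.

The queries do not mention $\mathit{aux}$, so they are evaluated in a tree. In this tree no bit is copied wrongly. ∎

The matching upper bound comes from the usual rolling-up of queries.

**Lemma 3.4.** *Entailment of $\mathbb{REG}$-PEQs over $\mathcal{ALC}_{\sf vpl}$-TBoxes is in 3ExpTime.*

*Proof.* The input query is a disjunction of exponentially many CQs of no greater size. For each such CQ $q$ we build an $\mathcal{ALC}$-TBox $\mathcal T_{\neg q}$ of exponential size, using its own fresh names. A tree over the input roles will have no match of $q$ iff it can be expanded to a model of $\mathcal T_{\neg q}$. Fact 2.1 then gives the bound.

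Each atom comes with a non-deterministic finite automaton. A *pattern* $P=(V,f)$ consists of a non-empty closed set $V$ and a state $f(\alpha)$ for each atom $\alpha$ entering $V$. It *holds* at a node $v$ if $V$ can be mapped into the subtree at $v$ so that the atoms inside $V$ are satisfied, and each entering atom $\alpha$ is satisfied from $v$ with initial state $f(\alpha)$.

The TBox contains $A_P\sqsubseteq\bot$ for the pattern of all variables. It also contains every GCI
$$(\sqcap_{A\in X}A)\sqcap\exists a_1.A_{P_1}\sqcap\dots\sqcap\exists a_k.A_{P_k}\sqsubseteq A_P$$
that meets the following conditions, where $X$ is a set of concept names of $q$, $P=(V,f)$ and $P_j=(V_j,f_j)$.

- $V$ is the disjoint union of $V_1,\dots,V_k$ and a remainder $V_0$.
- Let $\alpha$ be any atom that starts in $V_0$ or enters $V$. Start its automaton in an initial state or in $f(\alpha)$, respectively. If $\alpha$ ends in $V_0$, the automaton can read tests from $X$ and accept. If $\alpha$ ends in $V_j$ with $j\ge1$, it can read tests from $X$, then $a_j$, and arrive in $f_j(\alpha)$.

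Each such GCI has a description of polynomial size. These GCIs are satisfied if each $A_P$ is interpreted as the set of nodes where $P$ holds. Conversely, they force $A_P$ wherever $P$ holds, by induction on the depth of the witnessing map. Here $V_0$ collects the variables sent to $v$, and $V_j$ those sent into the subtree of the $j$-th child used. Finally, $q$ has a match iff the pattern of all variables holds at some node. ∎

The TBox $\mathcal T_w$ and the queries are computable in polynomial time. Combining Lemmas 3.2–3.4, and applying Lemma 2.3 to $q_n^0\vee q_n^1$, we obtain the following.

**Theorem 3.5.** *Entailment of $\mathbb{REG}$-PEQs over $\mathcal{ALC}_{\sf vpl}$-TBoxes is 3ExpTime-complete, and hence not in 2ExpTime. Hardness holds for TBoxes whose only constructor outside $\mathcal{ALC}$ is $\forall r^\#s^\#$, both for PEQs without path atoms and for $\mathbb{REG}$-CQs.*

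## 4. Negative results II: Query languages that contain a ruler

In this section and the next, $\mathbb F$ is a fixed finite family of VPLs over a finite set $\Sigma$ of role names. Its members contain no tests.

**Definition 4.1.** A *ruler* in $\mathbb F$ consists of languages $L,L'\in\mathbb F$, possibly equal, and words $u,u',x,v,y,w,w'$. The words $u,u'$ must be suffixes of powers of $x$, and for all $m,n\in\mathbb N$,
$$ux^mvy^nw\in L\ \text{ and }\ u'x^mvy^nw'\in L'\quad\Longleftrightarrow\quad m=n.$$

**Lemma 4.2.** *If $\mathbb F$ contains a ruler, entailment of $(\mathbb{REG}\cup\mathbb F)$-CQs over $\mathcal{ALC}$-TBoxes is undecidable.*

*Proof.* The words $x,y$ are necessarily non-empty. Replacing $x,y$ by $x^k,y^k$ and then $v$ by $xvy$, we may assume that $u,u'$ are suffixes of $x$ and that $v$ is non-empty.

We reduce from the problem whether a finite set of Wang tiles covers $\mathbb Z^2$ [Ber66]. We may assume that some pair of tiles does not fit horizontally. The TBox is
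$$\top\sqsubseteq\exists\mathit{aux}.\mathrm{Trunk},\qquad \mathrm{Trunk}\sqsubseteq\exists x.\mathrm{Trunk}\sqcap\exists v.(\mathrm{Foot}\sqcap\sqcup_tC_t),$$
$$C_t\sqsubseteq\exists w.\top\sqcap\exists w'.\top\sqcap\exists y.\sqcup\{C_{t'}\mid t'\text{ fits directly below }t\}.$$

Every model contains a homomorphic image of the following tree, the *comb*. Its Trunk-nodes $d_0,d_1,\dots$ are joined by $x$-paths. A $v$-path leads from $d_i$ to a Foot-node $e_{i,0}$. The nodes $e_{i,0},e_{i,1},\dots$ carry tiles and are joined by $y$-paths, and each of them starts a $w$-path and a $w'$-path.

With fresh auxiliary variables at each use, let
$$\mathrm{Eq}(p,z)=u(p_1,p)\wedge w(z,z_1)\wedge L(p_1,z_1)\wedge u'(p_2,p)\wedge w'(z,z_2)\wedge L'(p_2,z_2).$$
In the comb, $\mathrm{Eq}(d_a,e_{i,j})$ with $a\le i$ implies $j=i-a$, because paths in a tree are unique. Conversely, $\mathrm{Eq}(d_a,e_{i,i-a})$ holds whenever $1\le a\le i$.

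Let $\mathrm{Col}=v\,\mathrm{Foot}?\,y^*$. For each pair of tiles such that $t'$ does not fit to the right of $t$, take the query
$$\mathrm{Trunk}(p)\wedge x^*(p,d)\wedge\mathrm{Trunk}(d)\wedge x(d,d')\wedge\mathrm{Trunk}(d')\wedge\mathrm{Col}(d,z)\wedge\mathrm{Col}(d',z')$$
$${}\wedge\mathrm{Eq}(p,z)\wedge\mathrm{Eq}(p,z')\wedge C_t(z)\wedge C_{t'}(z').$$

Given a tiling $\tau$ of $\mathbb Z^2$, label $e_{i,j}$ in the comb by $\tau(i,i-j)$, and add $\mathit{aux}$-edges from all nodes to $d_0$. This is a model. A match would send $z,z'$ to some $e_{i,i-a},e_{i+1,i+1-a}$. Their tiles $\tau(i,a)$ and $\tau(i+1,a)$ fit, so there is no match.

Conversely, take a model that matches none of the queries. Let $\tau(i,a)$ be the tile chosen for $e_{i,i-a}$. This tiles the region $1\le a\le i$, which contains arbitrarily large squares. By compactness, the tiles cover $\mathbb Z^2$.

Each query has a match in a suitably labelled comb, so Lemma 2.3 applies. ∎

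We next define the weaker pattern. In it, one language rules out starting too early, and another rules out starting too late.

**Definition 4.3.** A *caliper of size $k$* in $\mathbb F$ consists of $L,L'\in\mathbb F$, suffixes $u_1,u_1',\dots,u_k,u_k'$ of a single word, and words $c_1,c_1',\dots,c_k,c_k'$ such that:

- **(COrder)** for $i<j$, both $u_i,u_i'$ are longer than both $u_j,u_j'$;
- **(CHit)** $u_ic_i\in L$ and $u_i'c_i'\in L'$ for all $i$;
- **(CMiss)** $u_ic_j\notin L$ and $u_j'c_i'\notin L'$ for $i<j$.

We say that $\mathbb F$ *has calipers* if it has a caliper of every size. The *width* of a language $L$ is the supremum, over all words $h$, of the number of distinct quotients $u^{-1}L=\{c\mid uc\in L\}$ with $u$ a suffix of $h$.

In a caliper, the quotients $u_i^{-1}L$ are pairwise distinct, and so are the quotients $(u_i')^{-1}L'$. Hence a family that has calipers has a member of infinite width.

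**Lemma 4.4.** *If a VPL $L\subseteq\Sigma^*$ has infinite width, then $\{L,\Sigma^*\setminus L\}$ contains a ruler.*

*Proof.* Fix a complete deterministic VPA for $L$ with state set $Q$. For some $q\in Q$ there are words having arbitrarily many suffixes with entry state $q$ and pairwise distinct quotients. These suffixes have distinct levels.

*Step 1: pumping the calls.* For sequences of blocks $\alpha,\beta$, call $(\alpha,\beta)$ *separable* if, for some word $c$, exactly one of $\alpha\beta c$ and $\beta c$ is accepted from state $q$ with empty stack.

The effect of a block depends only on its call and on the state map of its well-matched part. Regard these finitely many effects as new call letters, and let $\dagger,\ddagger$ be new internal letters. The words $\alpha\dagger\beta\ddagger c$ that witness separability form a VPL by Fact 2.2. Their prefixes ending in $\ddagger$ form a VPL without returns, which is a regular language. So there is a morphism $\phi$ from sequences of blocks to a finite monoid such that $\phi(\alpha)$ and $\phi(\beta)$ determine separability. We may assume that $\phi(\alpha)$ also determines the state map of $\alpha$.

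By Ramsey's theorem, in a suitable word $h_0b_1\cdots b_\ell$ three of our suffixes have levels $i_1<i_2<i_3$ such that
$$\phi(x)=\phi(\tilde x)=\phi(x\tilde x),\qquad\text{where } x=b_{i_1+1}\cdots b_{i_2}\text{ and }\tilde x=b_{i_2+1}\cdots b_{i_3}.$$
Put $v_0=b_{i_3+1}\cdots b_\ell$, and write the suffix of level $i_2$ as $u\tilde xv_0$. Then $u$ is a suffix of $x$, and it leads to $q$ with empty stack. The pair $(x,\tilde xv_0)$ is separable, hence so is $(x,x^mv_0)$ for every $m\ge1$. Thus $ux^mv_0$ and $ux^{m+1}v_0$ have distinct quotients for every $m\ge1$.

*Step 2: pumping the returns.* The state map of $x$ is idempotent. So $ux^{m+1}v_0$ leads to a configuration $(p_0,\rho\sigma^m\tau)$, where the top of the stack is on the left, $\sigma$ is non-empty, and $p_0,\rho,\sigma,\tau$ do not depend on $m$.

Take $m=|Q|$ and a word $c$ that distinguishes $ux^{m+1}v_0$ from $ux^{m+2}v_0$. It must pop the common part $\rho\sigma^m$ of the two stacks. Consider its shortest prefixes that pop $\rho\sigma^j$, for $j=0,\dots,m$. Two of them, for $j$ and $j+k$ with $k\geq1$, end in the same state $p$. Write them as $c_1$ and $c_1y$, and let $c=c_1yc_2$. The word $y$ has no unmatched calls, and it leads from $p$ to $p$ while popping $\sigma^k$.

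Put $v=x^{j+1}v_0c_1$. Then $ux^av$ leads to $(p,\sigma^a\tau)$ for every $a\in\mathbb N$. Consequently there is a well-defined function $G\colon\mathbb Z\to\{0,1\}$ with
$$G(a-kn)=1\iff ux^avy^nc_2\in L\qquad(a,n\in\mathbb N).$$
It has three properties.

- $G$ is not constant, by the choice of $c$.
- $G(d)$ is constant for $d\ge|c_2|$, because $c_2$ then sees only copies of $\sigma$.
- For some $\pi\ge1$, $G(d-k\pi)=G(d)$ for all sufficiently negative $d$. Indeed, for each $a<k$ the stack after $ux^avy^n$ is empty for large $n$, so the configurations are ultimately periodic in $n$.

By the first two properties, $G$ is non-constant on some residue class $D$ modulo $k\pi$. On $D$ it is eventually constant in both directions. Let $d_+$ be the largest element of $D$ at which $G$ differs from its limit at $+\infty$. Let $d_-$ be the smallest element of $D$ at which $G$ differs from its limit at $-\infty$ along $D$.

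Write $d_\pm=a_\pm-kn_\pm$ with $a_\pm,n_\pm\in\mathbb N$. Let $L_\pm$ be $L$ if $G(d_\pm)=1$, and $\Sigma^*\setminus L$ otherwise. The condition
$$(ux^{a_\pm})\,(x^{k\pi})^m\,v\,(y^\pi)^n\,(y^{n_\pm}c_2)\in L_\pm$$
holds for both signs when $m=n$. It fails for $+$ when $m>n$, and for $-$ when $m<n$. This is a ruler. ∎

**Lemma 4.5.** *If all members of $\mathbb F$ are subsets of $r^*s^*$ and $\mathbb F$ has calipers, then $\mathbb F$ contains a ruler.*

*Proof.* Encode $r^ms^n$ as $\diamond^{\,l}r^{m-l}s^{n-l}$, where $l=\min(m,n)$. The codes of a VPL form a regular language: a finite automaton can guess the run on $r^m$ backwards while simulating the run on $s^n$ forwards. Hence there is $p\ge1$ such that the characteristic function $\chi(m,n)$ of each member of $\mathbb F$ satisfies:

1. $\chi(m+p,n+p)=\chi(m,n)$ if $m,n\ge p$;
2. $\chi(m+p,n)=\chi(m,n)$ if $m\ge n+p$;
3. $\chi(m,n+p)=\chi(m,n)$ if $n\ge m+p$.

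Take a large caliper. Words in $s^*$ give only boundedly many quotients. So, after discarding boundedly many indices, $u_i=r^{m_i}s^e$ with a common $e$ and decreasing $m_i\ge2p$. Choose four indices whose $m_i$ are congruent modulo $p$. Let $j$ be the last of them, and write $u_jc_j=r^ms^n$. For the language $L$ we get $\chi(m,n)=1$, and $\chi(m+dp,n)=0$ for three positive values of $d$. By (2), $n\ge p$.

By (1), $G(a-b)=\chi(m+ap,n+bp)$ defines a function on $\mathbb Z$. By (2) and (3), $G(d)\ne G(d+1)$ is possible only if $-2p<m-n+dp<p$. So $G$ consists of two constant rays with at most two values between them. As it has a $1$ followed by three $0$s, its right ray is $0$. Thus $G$ has a last $1$.

We obtain $m_+,n_+$ such that $r^{m_+}(r^p)^a(s^p)^bs^{n_+}$ belongs to $L$ when $a=b$, and does not when $a>b$.

Apply the same argument to $L'$, using the first of four indices. It gives a $1$ preceded by three $0$s, and hence a first $1$. We obtain $m_-,n_-$ such that $r^{m_-}(r^p)^a(s^p)^bs^{n_-}$ belongs to $L'$ when $a=b$, and does not when $a<b$. Together these form a ruler. ∎

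## 5. Positive results: Querying without calipers

Until Theorem 5.4 we assume that $\mathbb F$ has no caliper of size $\kappa$, where $\kappa\ge3$. The difficulty in deciding entailment is that atoms may start on one branch and end in different subtrees. We show that a bounded, definable choice of starting points always suffices. The subtrees can then be checked separately.

Fix finitely many role and concept names. The *trace* of a tree node $v$ has one letter for each node on the path from the root to $v$. The letter records the node's concept names and incoming role, and the role determines whether it is a call, a return or internal. The root gets a dummy internal role. The level and entry state of a position are those of the word of roles after it.

Fix an MSO formula $\varphi(x_1,\dots,x_k)$ and languages $L_1,\dots,L_k\in\mathbb{REG}\cup\mathbb F$. For a trace $h$, we use the following notions.

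- $T$ is the set of tuples of positions that satisfy $\varphi$ in $h$.
- A *side* for $L$ is a set of the form $\{a\mid a\text{ is a position of }h\text{ that }L\text{-reaches the end of }hc\}$, for a continuation $c$ of $h$.
- A *box* is a product $P=P[1]\times\dots\times P[k]$, where each $P[j]$ is a side for $L_j$.
- A *mix* of some tuples is a tuple whose $j$-th entry, for each $j$, is the $j$-th entry of one of them.

**Lemma 5.1.** *There is a number $n$, independent of $h$, with the following property. For any boxes $P_1,\dots,P_n$ and tuples $t_i\in P_i\cap T$, some $P_i\cap T$ contains a mix of the tuples $t_{i'}$ with $i'\ne i$.*

*Proof.* Fix deterministic automata for the $L_j$. For regular $L_j$, we take a finite automaton that reads factors of traces. Let $\ell_i^j$ be the level of $t_i[j]$. If $n$ is large, Ramsey's theorem gives a long subsequence, which we renumber, with these properties.

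- **(H1)** How $\ell_i^j$ compares with $\ell_{i'}^{j'}$ depends only on $j$, $j'$ and how $i$ compares with $i'$.
- **(H2)** Whether $t_i[j]\in P_{i'}[j]$ depends only on $j$ and how $i$ compares with $i'$.
- **(H3)** For $L_j\in\mathbb F$, the entry state of $t_i[j]$ is independent of $i$. For regular $L_j$, the state reached at the end of $h$ from $t_i[j]$ is independent of $i$.

By (H1), each sequence $\ell^j$ is constant or strictly monotone. For coordinates $j,j'$, compare $\ell_i^j$ with $\ell_{i'}^{j'}$, once for $i<i'$ and once for $i>i'$.

- If either outcome is equality, the two sequences are constant and equal.
- If both outcomes are the same strict inequality, it also holds for $i=i'$, since $\ell_2^j$ lies between $\ell_1^j$ and $\ell_3^j$. One sequence then lies entirely below the other.
- Otherwise the sequences *interleave*: the inequality $\max(\ell_i^j,\ell_i^{j'})<\min(\ell_{i'}^j,\ell_{i'}^{j'})$ holds either for all $i<i'$ or for all $i>i'$.

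The first and third cases together define an equivalence relation on coordinates; for transitivity, use the indices $1,2,3$. Call its classes *groups*. Distinct groups occupy disjoint intervals of levels.

Cut $h$ at block boundaries into one piece per group. No matched pair is separated. Pass to a subsequence of length $\kappa$ on which each piece, marked with the relevant entries of $t_i$, has the same MSO type of the rank of $\varphi$ for all $i$. By composition, every mix that takes each group from a single tuple belongs to $T$.

We claim that for each group there is $i\in\{1,3\}$ with $t_i[j]\in P_2[j]$ for all $j$ in the group. For a constant group this follows from (H3) and $t_2\in P_2$.

Suppose the claim fails for a non-constant group. Then it contains $j,j'$ with $t_1[j]\notin P_2[j]$ and $t_3[j']\notin P_2[j']$. By (H3), neither $L_j$ nor $L_{j'}$ is regular, so both lie in $\mathbb F$. By (H2),
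$$t_i[j]\notin P_{i'}[j]\quad\text{and}\quad t_{i'}[j']\notin P_i[j']\qquad\text{for all }i<i'.$$
If the group is increasing, take the role words after $t_i[j]$ and $t_i[j']$, and the role words of the continuations defining $P_i[j]$ and $P_i[j']$. They form a caliper of size $\kappa$. If it is decreasing, first reverse the indices and exchange $j$ with $j'$. Either way we have a contradiction.

Taking each group from $t_1$ or $t_3$, as the claim allows, gives a mix in $P_2\cap T$. ∎

Call $R\subseteq T$ *representative* if every box that meets $T$ also meets $R$.

**Lemma 5.2.** *One can compute MSO formulas $\rho_1(\bar x),\dots,\rho_K(\bar x)$ such that, in every trace, each $\rho_l$ defines at most one tuple, and these tuples form a representative subset of $T$.*

*Proof.* We first show that representative sets of bounded size exist. Assume $T\neq\emptyset$, and consider only boxes that meet $T$. Take $n$ from Lemma 5.1 and put $\varepsilon=n^{-(k+1)}$.

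We claim that some probability distribution on $T$ gives every box measure at least $\varepsilon$. Otherwise, the minimax theorem gives a distribution on boxes under which each tuple of $T$ is covered with probability less than $\varepsilon$. Draw $P_1,\dots,P_n$ independently from it, and let $t_i$ be the lexicographically least tuple of $P_i\cap T$. For each $i$, the other tuples have at most $n^k$ mixes, and these are independent of $P_i$. So the conclusion of Lemma 5.1 holds with probability less than $n^{k+1}\varepsilon=1$, which is a contradiction.

Next we bound the VC-dimension of the boxes. The sides for $L\in\mathbb F$ cannot shatter $\kappa$ positions, since the singletons would give a caliper with $L'=L$. The sides for a regular language cannot shatter more positions than its automaton has states. Let $d$ bound all these dimensions. By the Sauer–Shelah lemma, boxes cut out at most $(m+1)^{dk}$ subsets of any $m$ tuples. So their VC-dimension is bounded independently of $h$.

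The $\varepsilon$-net theorem [HW87] states that, in a finite set system with a probability distribution, all sets of measure at least $\varepsilon$ can be met by a number of points that depends only on $\varepsilon$ and the VC-dimension. This gives representative sets of bounded size.

It remains to make the choice effective. Consider the words $h\ddagger c$ in which exactly the side for $L$ defined by $c$ is marked. They form an MSO-definable language. Taking the prefixes that end in $\ddagger$ shows, by Fact 2.2, that "$S$ is a side for $L$" is effectively MSO-definable in $h$. Hence so is "$\bar x_1,\dots,\bar x_K$ form a representative set".

For $K=1,2,\dots$, test whether every trace with $T\ne\emptyset$ has such a list. Some test succeeds. Let $\rho_l$ define the $l$-th tuple of the lexicographically least list. ∎

Now fix a $(\mathbb{REG}\cup\mathbb F)$-CQ and a closed set $V$ of its variables. Let $\bar a$ list one position in the trace of a node $v$ for each atom entering $V$. We say that $V$ *holds at* $(v,\bar a)$ if it can be mapped into the subtree at $v$ so that the atoms inside $V$ are satisfied, and each entering atom is satisfied from its position in $\bar a$.

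A *constraint* is a pair $(V,\varphi(\bar x))$ with $\varphi$ in MSO. A tree *violates* it if $V$ holds at some $(v,\bar a)$ such that the trace of $v$ satisfies $\varphi(\bar a)$. Otherwise the tree *obeys* it.

**Lemma 5.3.** *From a constraint $(V,\varphi)$ with $V\ne\emptyset$, one can compute finitely many constraints on proper subsets of $V$ such that a tree obeys $(V,\varphi)$ iff some expansion of it by fresh concept names obeys them all.*

*Proof.* Let $\varphi'(\bar x)$ say that some prefix of the trace contains $\bar x$ and satisfies $\varphi(\bar x)$. Given a violation, move $v$ down to the least common ancestor of the images of $V$. There, one of the following occurs for a tuple $\bar a$ satisfying $\varphi'$.

(a) $V$ holds at $(v,\bar a)$ by a map that sends a non-empty set $V_0$ to $v$, where $V\setminus V_0$ is closed.

(b) $V$ is partitioned into non-empty closed sets $V_1,V_2$, and these hold at $(v,\bar a_1)$ and $(v,\bar a_2)$. Here $\bar a_1,\bar a_2$ are the corresponding parts of $\bar a$.

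Conversely, each of (a) and (b) gives a violation. So it suffices to forbid them for every $V_0$ and every partition.

To forbid (a), use the constraint $(V\setminus V_0,\psi)$. The formula $\psi$ says that, for some tuple satisfying $\varphi'$, placing $V_0$ at the last position satisfies all atoms that end in $V_0$. Its free variables are set to the last position for atoms that start in $V_0$, and are copied from that tuple otherwise. This is expressible by Fact 2.2.

To forbid (b), apply Lemma 5.2 to $\varphi'$ and the languages of the atoms entering $V$. Given maps that witness (b), the paths from $v$ to the endpoints of these atoms define a box containing $\bar a$. The same maps work for every tuple in this box. So (b) occurs at $v$ iff it occurs with the tuple defined by some $\rho_l$.

Therefore (b) never occurs iff, for all $v$ and all $l$ such that $\rho_l$ defines a tuple, one of $V_1,V_2$ fails to hold for that tuple. A fresh concept name $B_l$ records which one fails. The required constraints, for $l\le K$, are
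$$\big(V_1,\ \exists\bar x_2\,\rho_l\wedge B_l(\mathit{last})\big)\qquad\text{and}\qquad\big(V_2,\ \exists\bar x_1\,\rho_l\wedge\neg B_l(\mathit{last})\big).\qquad∎$$

**Theorem 5.4.** *Let $\mathbb F$ be a finite family of test-free VPLs that does not have calipers. Then entailment of $(\mathbb{REG}\cup\mathbb F)$-PEQs over $\mathcal{ALC}_{\sf vpl}$-TBoxes is decidable.*

*Proof.* Write the query as a disjunction of CQs. A tree has no match of a CQ iff it obeys $(V,\mathit{true})$, where $V$ is the set of all its variables. Apply Lemma 5.3 repeatedly until all constraints have the form $(\emptyset,\varphi)$. Together, these say that no trace lies in a certain computable VPL.

Add names for the complements of the concept names to the TBox. Spell each trace letter as its role followed by tests, omitting the dummy role. This turns the forbidden traces into a VPL $L$ over roles and tests. By Fact 2.1, a countermodel exists iff $\forall L.\bot$ is satisfiable with respect to the TBox, which is decidable. ∎

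We can now state the two dichotomies.

**Theorem 5.5.** *Let $\mathbb F$ be a finite family of test-free VPLs over $\Sigma$. Suppose that (i) $\mathbb F$ is closed under complement in $\Sigma^*$, or (ii) all members of $\mathbb F$ are subsets of $r^*s^*$.*

- *If $\mathbb F$ contains a ruler, entailment of $(\mathbb{REG}\cup\mathbb F)$-CQs over $\mathcal{ALC}$-TBoxes is undecidable.*
- *Otherwise, entailment of $(\mathbb{REG}\cup\mathbb F)$-PEQs over $\mathcal{ALC}_{\sf vpl}$-TBoxes is decidable.*

*In case (i), the decidable alternative holds iff every member of $\mathbb F$ has finite width.*

*Proof.* The first item is Lemma 4.2. Under (i) or (ii), calipers yield a ruler by Lemma 4.4 or Lemma 4.5, so the second item follows from Theorem 5.4. Under (i), a member of infinite width yields a ruler, while finite width of all members excludes calipers. ∎

**Example 5.6.** Let $L_<$, $L_>$ and $L_{\ne}$ consist of the words $r^ms^n$ with $m<n$, $m>n$ and $m\ne n$, respectively. As in Lemma 4.5, most of the suffixes $u_i$ in a large caliper differ only by leading letters $r$, and likewise for the $u_i'$.

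Deleting such letters preserves membership in $L_<$, and adding them preserves membership in $L_>$. At most one number of added letters takes a word out of $L_{\ne}$. So (CMiss) fails, and each of the three languages alone gives a decidable problem. In contrast, $\{L_<,L_>\}$ contains a ruler, since $r^ms^ns\in L_<$ and $rr^ms^n\in L_>$ both hold iff $m=n$.

For a third role $t$, the language $t\,r^\#s^\#$ has width at most $3$. Only the empty suffix and the suffix starting at the last $t$ can have non-empty quotients. Thus a single leading letter makes $r^\#s^\#$ decidable as a query language, even together with its complement.

## 6. The Self operator with a single language

The undecidability proof for $\sf Self$ in [Bed24, Thm. 3.5] uses infinitely many VPLs. That paper asks whether one language suffices, and whether $r^\#s^\#$ does. For internal roles $a,b$, consider the VPL $L_0=\{(ar)^nb(as)^n\mid n\in\mathbb N\}$. With self-loops, it imitates the program $\{a^nba^n\mid n\in\mathbb N\}$ studied in [HPS83].

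**Theorem 6.1.** *Concept satisfiability for $\mathcal{ALC}^{\sf Self}_{\sf reg}$ extended with $L_0$ is undecidable. For $\mathcal{ALC}^{\sf Self}_{\sf reg}$ extended with $r^\#s^\#$, it is in 2ExpTime.*

*Proof.* Given Wang tiles, consider $\mathrm{First}\sqcap\mathrm{Last}\sqcap\forall(a+b)^*.D$, where $D$ expresses the following.

- The element has an $r$-loop, an $s$-loop and exactly one tile $t$.
- If it is in $\mathrm{Last}$, it has a $b$-successor in $\mathrm{First}$ with the opposite value of a flag $\mathrm{Right}$.
- Otherwise it has an $a$-successor with the same flag. That successor's tile fits to the right of $t$ if the flag is set, and to the left if not.
- All $L_0$-reachable elements lie outside $\mathrm{Last}$ and carry tiles that fit above $t$.
- $\mathrm{First}\to\forall L_0.\forall a.\mathrm{Last}$.

In a model, following witnesses gives a path that the $b$-edges divide into rows. Because of the loops, the $i$-th element from the end of a row $L_0$-reaches the $i$-th element of the next row. By the last two items and induction, the $k$-th row has exactly $k$ elements. Laid out in alternating directions, the rows tile a triangle containing arbitrarily large squares. Conversely, the same zigzag through a tiling of $\mathbb Z^2$ is a model when $r$ and $s$ are interpreted as the identity.

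For the second claim, translate a concept $C$ into an $\mathcal{ALC}_{\sf vpl}$-concept $C'$. For each role $e$, replace $\exists e.{\sf Self}$ by a fresh name $\mathrm{Loop}_e$. In regular path expressions, including single roles, replace $e$ by $e+\mathrm{Loop}_e?$. Replace $r^\#s^\#$ by the VPL
$$r^\#s^\#\ \cup\ \{r^i\,\mathrm{Loop}_r?\,r^js^n\mid i+j\le n\}\ \cup\ \{r^ms^i\,\mathrm{Loop}_s?\,s^j\mid i+j\le m\}.$$

Let $\mathcal J$ be loop-free, and let $\mathcal J^\circ$ add an $e$-loop at each element of $\mathrm{Loop}_e$. A path of $\mathcal J$ spelling $r^ms^n$ can be padded with loops to an $r^\#s^\#$-path iff $m=n$ or its shorter part visits a loop of its own role. By induction on concepts, $C^{\mathcal J^\circ}=(C')^{\mathcal J}$.

Every model of $C$ has the form $\mathcal J^\circ$, up to the fresh names. If $C'$ is satisfiable, it has a tree model, which is loop-free. So $C$ and $C'$ are equisatisfiable, and Fact 2.1 applies. ∎

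## 7. Conclusions

A single non-regular language in the TBox raises the complexity of positive query entailment from 2ExpTime to 3ExpTime. In the query, non-regularity alone does not cause undecidability. For the two kinds of families in Theorem 5.5, it arises exactly when two atoms can measure a distance precisely from every repetition of a periodic path. We leave three questions open.

- Which families with calipers but no ruler have decidable entailment? A small case not covered here consists of $\{r^ms_1^n\mid m\le n\}$ and $\{r^ms_2^n\mid m\ge n\}$, for distinct returns $s_1,s_2$.
- Our proof of Theorem 5.4 gives no elementary bound. What is the complexity of entailment with $L_<$-atoms?
- For which fixed non-regular VPLs in the TBox does entailment of $\mathbb{REG}$-PEQs remain in 2ExpTime?
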